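\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\Ccal}{{\mathcal C}}
\newcommand{\Ical}{{\mathcal I}}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Res}{\operatorname{Res}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Elementary Characterization of Admissible Bandwidths for\\ Linear Disturbance Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a single-input single-output plant with interval coefficients and fixed degrees, controlled by a proper outer loop and a disturbance observer whose stable Q-filter has sufficient relative degree. Chang and Kim proved that the robustly stabilizing Q-filter time constants form a finite union of open intervals, and gave algebraic conditions on the endpoints. This note obtains both results from one application of the intermediate value theorem to the factors of a bivariate polynomial. The Tarski--Seidenberg theorem, the Edge theorem and the implicit function theorem are not used, and no genericity is assumed. The proof also removes one of the three endpoint conditions and lists explicit polynomials whose roots include all positive finite endpoints. For real algebraic data, this gives an exact procedure without general quantifier elimination.

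\medskip
\noindent\textit{Keywords:} Disturbance observer, Robust stability, Polytopes of polynomials
\end{abstract}

\section{Introduction}

Robust stability of a disturbance observer (DOB) depends on the time constant $\tau>0$ of its Q-filter, and \citet{ShimJo09} gave conditions under which all small $\tau$ are admissible. For interval plants of fixed degrees, \citet[Theorems~1 and~2]{ChangKim26} described the whole admissible set: it is a finite union of open intervals, and every positive finite endpoint satisfies one of three algebraic conditions. Their proof passes through the Edge theorem \citep{Bartlett88} and a segment test. It then derives finiteness from the Tarski--Seidenberg theorem \citep{Basu06}, and derives the endpoint conditions separately from the implicit function theorem. Those conditions can degenerate, in which case their procedure relies on quantifier elimination. \citet[Proposition~2]{KimChen26} obtain finiteness by applying Tarski--Seidenberg directly to the Routh--Hurwitz inequalities. That argument is brief, but it leaves the work to the elimination theorem and gives no endpoint conditions.

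This note shows, under the assumptions of Chang and Kim, that finiteness needs no argument of its own. Their endpoint test says that a certain polynomial cannot have a simple root at the critical frequency. The same is true of \emph{every factor} of that polynomial, because a sign change of a factor survives a small change of $\tau$. An irreducible factor has a multiple root for only finitely many $\tau$, so there are only finitely many endpoints, degenerate cases included.

The ingredients have precedents. The phase argument in Proposition~\ref{prop:phase} is the classical bounded-phase condition \citep{Bhattacharyya95}, which we prove in full. The polynomials $F_{ij}$ and $G_{ij}$, and the use of a persisting simple root of $G_{ij}$ itself, come from \citet{ChangKim26}. Taking discriminants of factors is a standard device for plane curves and in cylindrical decomposition \citep{Collins75}. Related algebraic stability tests appear in the guardian-map method \citep{Saydy90} and in the case study of \citet{KimChen26}. The contribution here is the factorwise endpoint test and the resulting short proof.

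\section{Problem Formulation}\label{sec:problem}

We work in the setting of \citet{ChangKim26}. Let $n\ge\nu\ge1$. The family $\Pcal$ consists of the plants
\[
P(s)=\frac{N(s)}{D(s)}=\frac{\beta_{n-\nu}s^{n-\nu}+\cdots+\beta_0}{\alpha_ns^n+\cdots+\alpha_0}
\]
whose coefficient vector $(\alpha,\beta)$ ranges over a product of compact intervals. Throughout this box, $N$ and $D$ are coprime and $\alpha_n\beta_{n-\nu}\ne0$. A nominal model $P_\nom=N_\nom/D_\nom\in\Pcal$ and a proper controller $C=N_C/D_C$ are given in lowest terms. The Q-filter is
\[
Q(s;\tau)=\frac{N_Q}{D_Q}=\frac{c_k(\tau s)^k+\cdots+c_0}{(\tau s)^l+a_{l-1}(\tau s)^{l-1}+\cdots+a_0},
\]
where $c_k\neq0$, $c_0=a_0$, $l-k\ge\nu$, and $D_Q$ is Hurwitz for $\tau>0$. With reference $r$ and disturbance $d$, the loop is
\[
y=P(v+d),\qquad v=C(r-y)+Qv-P_\nom^{-1}Qy,
\]
and the block $P_\nom^{-1}Q$ is realized without unstable pole--zero cancellations. Hidden unstable modes count as internal instability.

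The return difference $1-Q+PC+PP_\nom^{-1}Q$ tends to $1$ as $s\to\infty$, so the loop is well posed. Multiplying it by the four block denominators $D$, $D_C$, $D_Q$ and $N_\nom D_Q$ gives the characteristic polynomial $D_Q\delta$, where
\begin{equation}\label{eq:delta}
\delta(s;\tau;P)=DD_CN_\nom(D_Q-N_Q)+N\,(N_CN_\nom D_Q+N_QD_CD_\nom).
\end{equation}
Internal stability therefore means that $\delta$ is Hurwitz. The \emph{admissible set} is
\[
\Rcal:=\{\tau>0:\ \delta(\cdot;\tau;P)\text{ is Hurwitz for every }P\in\Pcal\}.
\]
Let $\delta_1,\ldots,\delta_m\in\RR[s,\tau]$ be the \emph{corner polynomials}, obtained from \eqref{eq:delta} at the vertices of the box, and put $\Ical:=\{(i,j):1\le i<j\le m\}$.

\begin{lemma}\label{lem:polytope}
For each $\tau>0$, the polynomials $\delta(\cdot;\tau;P)$, $P\in\Pcal$, form the convex hull of the $\delta_i(\cdot;\tau)$. They all have degree $\rho:=2n-\nu+\deg D_C+l$. After a possible change of sign of the pair $(N_\nom,D_\nom)$, their leading coefficients are positive for all $\tau>0$.
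\end{lemma}

\begin{proof}
The first claim holds because \eqref{eq:delta} is linear in $(\alpha,\beta)$. The product $DD_CN_\nom D_Q$ has degree $\rho$, and the other three products in \eqref{eq:delta} have degree at most $\rho-\nu$. The leading coefficient is thus a fixed nonzero multiple of $\alpha_n\tau^l$, and the interval of $\alpha_n$ excludes $0$.
\end{proof}

\begin{problem}
Show that $\Rcal$ is a finite union of open intervals, and locate their endpoints.
\end{problem}

\section{Main Result}\label{sec:main}

We first turn membership in $\Rcal$ into a test on pairs of corners. We then prove the endpoint condition and read off finiteness from it. Apart from elementary calculus, the proofs use three textbook facts.

\begin{enumerate}
\item[(F1)] At fixed degree, the roots of a polynomial depend continuously on its coefficients. Hence the Hurwitz polynomials of degree $\rho$ form an open set, and a path of degree-$\rho$ polynomials can leave this set only through a polynomial with a root on the imaginary axis.

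\item[(F2)] A real polynomial with positive leading coefficient is Hurwitz if and only if all leading principal minors of its Hurwitz matrix are positive \citep[Chapter~XV]{Gantmacher59}. For $\delta_i$ these minors are polynomials in $\tau$, denoted by $M_i^q(\tau)$, $q=1,\ldots,\rho$.

\item[(F3)] Let $\KK$ be a subfield of $\RR$. Every nonconstant element of $\KK[\eta,\tau]$ is a product of irreducible ones. For irreducible $g$, put
\[
r_g:=g\ \text{ if }g\in\KK[\tau],\qquad r_g:=\Res_\eta(g,\partial_\eta g)\ \text{ otherwise}.
\]
Then $r_g$ is a nonzero polynomial in $\tau$ that vanishes at every common zero of $g$ and $\partial_\eta g$. Indeed, in the second case $g$ is irreducible over $\KK(\tau)$ by Gauss's lemma, so it is coprime to $\partial_\eta g$ and the resultant is nonzero. Moreover, the resultant is a polynomial combination of $g$ and $\partial_\eta g$ \citep[Chapter~IV]{Lang02}.
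\end{enumerate}

\subsection{Pairwise Form of the Stability Condition}

For real $\omega$ and $\eta=\omega^2$, write $\delta_i(\im\omega;\tau)=A_i(\eta;\tau)+\im\omega B_i(\eta;\tau)$ with real polynomials $A_i$ and $B_i$. For $(i,j)\in\Ical$, set
\[
F_{ij}:=A_iA_j+\eta B_iB_j,\qquad G_{ij}:=A_iB_j-A_jB_i,
\]
so that
\begin{equation}\label{eq:FG}
\overline{\delta_i(\im\omega;\tau)}\,\delta_j(\im\omega;\tau)=F_{ij}(\eta;\tau)+\im\omega\,G_{ij}(\eta;\tau).
\end{equation}

\begin{proposition}\label{prop:phase}
Let $\tau>0$ be such that all corner polynomials are Hurwitz. Then $\tau\notin\Rcal$ if and only if
\begin{equation}\label{eq:cross}
G_{ij}(\eta;\tau)=0,\qquad F_{ij}(\eta;\tau)\le0
\end{equation}
for some $(i,j)\in\Ical$ and $\eta>0$. Whenever \eqref{eq:cross} holds at this $\tau$, its inequality is strict.
\end{proposition}

\begin{proof}
The numbers $z_i(\omega):=\delta_i(\im\omega;\tau)$ never vanish, and $z_i(0)>0$. By \eqref{eq:FG}, condition \eqref{eq:cross} says that $z_i$ and $z_j$ point in opposite directions at $\omega=\sqrt\eta$. In that case $F_{ij}<0$, and a convex combination of $\delta_i$ and $\delta_j$ has the root $\im\omega$, so $\tau\notin\Rcal$.

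Suppose instead that no two of the $z_i$ are ever opposite. Let $\theta_i$ be the continuous argument of $z_i$ on $[0,\infty)$ with $\theta_i(0)=0$. Each difference $\theta_i-\theta_j$ starts at $0$ and avoids $\pm\pi$, so it stays in $(-\pi,\pi)$. At every $\omega\geq0$, the $z_i$ thus lie in a sector of angle less than $\pi$, and no convex combination of them is zero. Hence no member of the convex hull has a root on the imaginary axis. Applying (F1) to the segment from $\delta_1$ to any member gives $\tau\in\Rcal$.
\end{proof}

Consequently, $\Rcal$ is the set of $\tau>0$ at which all corners are Hurwitz and \eqref{eq:cross} has no solution $\eta>0$ for any pair. This is the description of $\Rcal$ for which \citet{ChangKim26} state their theorems.

\subsection{Endpoints and Construction of the Admissible Set}

\begin{theorem}\label{thm:end}
Under the assumptions of Section~\ref{sec:problem}, $\Rcal$ is open, and every boundary point $\tau^\circ>0$ of $\Rcal$ satisfies at least one of the following.
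\begin{enumerate}
\item[(a)] $M_i^q(\tau^\circ)=0$ for some $i$ and $q$.
\item[(b)] For some $(i,j)\in\Ical$ and $\eta^\circ>0$,
\[
G_{ij}(\eta^\circ;\tau^\circ)=0,\qquad F_{ij}(\eta^\circ;\tau^\circ)<0,
\]
and every $g\in\RR[\eta,\tau]$ that divides $G_{ij}$ and vanishes at $(\eta^\circ,\tau^\circ)$ satisfies $\partial_\eta g(\eta^\circ;\tau^\circ)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Openness follows from (F1) and compactness of the box. Thus $\tau^\circ$ lies outside $\Rcal$ and is a limit of points of $\Rcal$, which gives $M_i^q(\tau^\circ)\ge0$ for all $i$ and $q$. If (a) fails, then all corners are Hurwitz at $\tau^\circ$ by (F2). Proposition~\ref{prop:phase} supplies $(i,j)$ and $\eta^\circ>0$ with $G_{ij}=0$ and $F_{ij}<0$ at $(\eta^\circ,\tau^\circ)$.

Suppose that $g$ divides $G_{ij}$ and that $\eta^\circ$ is a simple root of $g(\cdot;\tau^\circ)$. For small $\epsilon\in(0,\eta^\circ)$, we have $F_{ij}<0$ on the square $|\eta-\eta^\circ|\le\epsilon$, $|\tau-\tau^\circ|\le\epsilon$, and
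\[
g(\eta^\circ-\epsilon;\tau)\,g(\eta^\circ+\epsilon;\tau)<0
\]
at $\tau=\tau^\circ$. By continuity, this inequality also holds at some $\tau\in\Rcal$ within $\epsilon$ of $\tau^\circ$. For that $\tau$, the intermediate value theorem gives a zero of $g$, and hence of $G_{ij}$, inside the square. This zero satisfies \eqref{eq:cross}, contradicting Proposition~\ref{prop:phase}.
\end{proof}

Taking $g=G_{ij}$ in (b) gives $\partial_\eta G_{ij}(\eta^\circ;\tau^\circ)=0$. Thus (a) is condition~(i) of \citet[Theorem~2]{ChangKim26}, and (b) implies their condition~(iii). Their theorem follows, and its remaining alternative, $G_{ij}=F_{ij}=0$, can be omitted.

Taking $g$ irreducible gives finiteness. Fix a subfield $\KK$ of $\RR$ containing the coefficients of the corner polynomials; $\KK=\RR$ is always allowed. Let $\Ccal$ be the finite set of positive roots of
\begin{equation}\label{eq:list}
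\text{the nonzero }M_i^q,\quad\text{and the }r_g\text{ with }g\text{ an irreducible factor over $\KK$ of a nonzero }G_{ij}.
\end{equation}

\begin{theorem}\label{thm:finite}
Under the assumptions of Section~\ref{sec:problem}, every positive boundary point of $\Rcal$ belongs to $\Ccal$. Hence $\Rcal$ is a union of at most $|\Ccal|+1$ open intervals, possibly unbounded. In particular, it is open and semialgebraic.
\end{theorem}

\begin{proof}
We may assume $\Rcal\ne\emptyset$, so that no $M_i^q$ is the zero polynomial. Let $\tau^\circ>0$ be a boundary point. In case~(a), $\tau^\circ\in\Ccal$. In case~(b), $G_{ij}$ is not the zero polynomial, since otherwise its divisor $\eta-\eta^\circ$ would violate (b). So some irreducible factor $g$ of $G_{ij}$ vanishes at $(\eta^\circ,\tau^\circ)$. By (b), $\partial_\eta g$ vanishes there too, and (F3) gives $r_g(\tau^\circ)=0$. Again $\tau^\circ\in\Ccal$. Finally, the components of the open set $\Rcal$ are open intervals with distinct left endpoints in $\Ccal\cup\{0\}$.
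\end{proof}

This completes the proof of both theorems of \citet{ChangKim26}.

\begin{remark}
The passage to factors is what covers the degenerate cases. Suppose, for example, that the plant numerator is certain and divisible by $(s+1)^2$. Then $(s+1)^2$ divides every $\delta_i$ by \eqref{eq:delta}, and $(1+\eta)^2$ divides $F_{ij}$ and $G_{ij}$ by \eqref{eq:FG}. Both $\Res_\eta(G_{ij},F_{ij})$ and $\Res_\eta(G_{ij},\partial_\eta G_{ij})$ then vanish identically, whereas the polynomials in \eqref{eq:list} never do.
\end{remark}

\begin{remark}
Counting degrees bounds the number of intervals. We have $\deg M_i^q\le ql$, $\deg_\eta G_{ij}<\rho$ and $\deg_\tau G_{ij}\le2l$. The Sylvester determinant gives $\deg r_g\le2\rho\deg_\tau g$, so each pair contributes at most $4l\rho$ roots. Therefore
\[
|\Ccal|\le\tfrac12\,ml\rho(\rho+1)+2m(m-1)l\rho.
\]
\end{remark}

For real algebraic data, let $\KK$ be the number field that they generate. The following procedure computes $\Rcal$ exactly, using polynomial factorization, resultants, and univariate root isolation and sign determination.

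\medskip\noindent
\textbf{Step 1:} Form the polynomials \eqref{eq:list} and isolate the points of $\Ccal$. They cut $(0,\infty)$ into open cells. By Theorem~\ref{thm:finite}, each cell lies either inside or outside $\Rcal$.

\medskip\noindent
\textbf{Step 2:} Test one rational point of each cell, and each point of $\Ccal$ that separates two admissible cells. A value $\tau$ passes if all $M_i^q(\tau)$ are positive and, for each pair, $F_{ij}(\cdot;\tau)$ is positive at the positive roots of $G_{ij}(\cdot;\tau)$. If the corners are Hurwitz and $G_{ij}(\cdot;\tau)\equiv0$, the pair passes automatically: by \eqref{eq:FG}, $F_{ij}(\cdot;\tau)$ is positive at $0$ and has no zero on $[0,\infty)$.

\medskip\noindent
\textbf{Step 3:} Return the union of the cells and points that pass. Since $\Rcal$ is open, no other point of $\Ccal$ belongs to it.

\section{Numerical Example}

The following example can be checked by hand, and it shows that both alternatives of Theorem~\ref{thm:end} are needed. Let
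\[
P=\frac{\beta}{s+1},\quad\beta\in\Big[\frac1{63},1\Big],\qquad
P_\nom=\frac1{s+1},\qquad C=\frac{24}{s+1},\qquad Q=\frac1{\tau s+1}.
\]
Then
\[
\delta=\tau s^3+(2\tau+\beta)s^2+(\tau+24\beta\tau+2\beta)s+25\beta.
\]
Its Hurwitz minors are $2\tau+\beta$, $2h$ and $50\beta h$, where
\[
h(\beta,\tau)=(1+12\tau)\beta^2+(24\tau^2-10\tau)\beta+\tau^2.
\]
At the corners $\delta_1$ ($\beta=1/63$) and $\delta_2$ ($\beta=1$), $h$ equals $(9\tau-1)(609\tau-1)/63^2$ and $25\tau^2+2\tau+1$, respectively. Moreover,
\[
G_{12}=-\tfrac{62}{63}\,\tau g,\qquad g=\eta^2+(48\tau-22)\eta+25,\qquad r_g=-192(4\tau-1)(3\tau-2).
\]
Thus $\Ccal=\{1/609,\,1/9,\,1/4,\,2/3\}$.

The cells can be classified directly from $h$. For all $\beta\in[1/63,1]$, we have $h>0$ at $\tau=1/1000$ and whenever $\tau\ge5/12$. The first corner is not Hurwitz for $\tau\in[1/609,1/9]$. Finally, $h(1/6,1/6)<0$ and $h(1/8,1/4)=0$. Hence
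\[
\Rcal=\Big(0,\frac1{609}\Big)\cup\Big(\frac14,\infty\Big).
\]
At $\tau=1/609$, a corner minor vanishes and $G_{12}$ has only simple roots, so only (a) holds. At $\tau=1/4$, both corners are Hurwitz and $g=(\eta-5)^2$, so only (b) holds. Stability is lost there at the interior plant $\beta=1/8$, for which $\delta=(s^2+5)(2s+5)/8$.

\end{document}
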